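# Reinforcement Learning with Invasive Observations in Action-Contingent Noiselessly Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Measuring a system often changes it. In an Action-Contingent Noiselessly Observable MDP (ACNO-MDP), each action has an observed and a blind version, and the two are assumed to move the state identically. We ask what can be learned when they do not. We consider tabular, finite-horizon problems with $S$ states, $A$ actions and horizon $H$, and policies that act on state observations but not on rewards.

Suppose the blind kernel $P$ and the observed kernel $Q$ satisfy $P(U)\le\lambda Q(U)+\rho$ for every set $U$ of next states, with $\lambda\ge1$ and $\rho<1$ known. Let $\kappa=\ln A/\ln(1/\rho)$. We learn an $\epsilon$-optimal policy in $\tilde O\big(A\,(\mathrm{poly}(\lambda,S,H)/\epsilon)^{2+\kappa}\big)$ episodes. We also prove that no bound polynomial in $S$ and $H$ has a smaller exponent of $1/\epsilon$.

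Consequently, a measurement that causes arbitrary side effects 99% of the time leaves the sample complexity polynomial. A measurement that suppresses outcomes of probability 1% can make it superpolynomial. The guarantees are statistical, and we do not claim computational efficiency.

## 1 Introduction

A biopsy can cause an infection. A patient who expects a blood test may take a dose that she would otherwise have skipped. In both cases the clinician sees the outcome of a *monitored* treatment, and has no way to watch an unmonitored one. Yet when tests are expensive, a good policy may leave most treatments unmonitored.

Nam, Fleming and Brunskill [1] introduced ACNO-MDPs to study costly measurement. Their algorithm, *Observe-then-Plan*, explores with observed actions and reuses the estimated dynamics for the blind ones. This relies on the two versions of an action having the same kernel. We remove that assumption and ask **how much an observer effect costs, and whether the cost depends on what the effect does.**

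The accuracy exponent turns out to depend on how much probability observation can *remove* from an outcome. Adding probability to outcomes does not change it. We give three results for the setting of Section 3.

- **An upper bound (Theorem 1).** The algorithm *Probe-then-Plan* learns whenever $P(U)\le\lambda Q(U)+\rho$ for known $\lambda$ and $\rho<1$. It needs no reachability or revealing assumption. It applies even when observing replaces the state by a uniformly random one.
- **A lower bound (Theorem 2).** The exponent $2+\ln A/\ln(1/\rho)$ is necessary when $S$ and $H$ may grow like $\log(1/\epsilon)$. This holds even if observations are free and the observed kernel is known.
- **A classification (Corollary 1).** We find the exact accuracy exponent under a bound on any $f$-divergence between the kernels. For example, it is $2$ under a bound on $\mathrm{KL}(P\|Q)$, and strictly larger under any positive bound on $\mathrm{KL}(Q\|P)$.

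The upper bound rests on a simple point. An invasive observation may say nothing about where the system was, but it leaves the system in a known state. The learner can use it as a reset and identify the blind dynamics backward from their consequences.

## 2 Related Work

**Costly and invasive measurement.** Nam et al. [1] prove a polynomial bound for identical kernels, using reward-free exploration [2]. The closest work on observer effects is by Gao et al. [3]. Their measurement reveals the current state *before* influencing the next transition. This yields a two-step revealing condition, and hence polynomial sample complexity. We keep the timing of [1], so the reported state has already been disturbed.

Ryabchenko and Mou [4] allow both the kernel and the chance of observation to depend on the action. Their estimator assumes exploratory data containing next states for every action. Such data do not exist for our blind actions.

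**POMDP-RL.** General POMDPs require exponentially many episodes [5]. Polynomial bounds are known under revealing conditions with short windows [6, 7], with lower bounds in [8]. They are also known when the latent states are disclosed in hindsight [9]. We have no hindsight information, and Example 1 shows that our class need not be revealing on any short window.

**Techniques we borrow.**

- Exploring where two plausible models disagree follows reward-free optimistic MLE [7].
- Working backward from resets goes back to PSDP [10], and Li [11] studies the sample complexity of policy learning with resets. In those works the reset distribution is supplied. Ours must be discovered, and it may miss reachable states entirely.
- Collecting suffixes until they span a linear space comes from automata learning [12]. We count them with the determinant argument for barycentric spanners [13].
- Trying all short words to expose hidden states is the device of Chow's W-method [14].
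- Lemma 5 uses recursively clipped occupancies, as in Huang et al. [15].
- The lower bound adapts the combination lock [5, 8].

**Table 1:** Sample complexity comparisons, for rewards in $[0,1]$.

| Algorithm or bound | Setting | Episodes |
|---|---|---|
| *Observe-then-Plan* [1] | $P=Q$ | $\tilde O(H^5S^5A^2/\epsilon^3)$ |
| Optimistic MLE [6, 7] | $m$-step $\alpha$-revealing | $\tilde O(\mathrm{poly}(S,H,A^m,1/\alpha)/\epsilon^2)$ |
| *Probe-then-Plan* | $P\le\lambda Q$ | $\tilde O(\mathrm{poly}(\lambda,S,H)\,A/\epsilon^2)$ |
| *Probe-then-Plan* | $P(U)\le\lambda Q(U)+\rho$ | $\tilde O(A(\mathrm{poly}(\lambda,S,H)/\epsilon)^{2+\kappa})$ |
| Lower bound | $\lambda=1$; fixed $A,\rho$; $S,H\gtrsim\log(1/\epsilon)$ | $\Omega(\epsilon^{-2-\kappa})$ |

## 3 Problem Setting

An *invasive ACNO-MDP* $M=(P,Q,r)$ has $S$ states, $A\ge2$ base actions, horizon $H$ and a known initial state $s_1$. At step $h$ the agent chooses $u_h$, which is the blind or the observed version of a base action $a\in\mathcal A$.

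- The blind version draws $s_{h+1}\sim P_a(s_h,\cdot)$ and reveals no state.
- The observed version draws $s_{h+1}\sim Q_a(s_h,\cdot)$ and reveals $s_{h+1}$.

The reward has mean $r(s_h,u_h)$ and is drawn independently given $(s_h,u_h)$. It includes any observation cost and is rescaled to lie in $[0,1]$. The matrices $P_a,Q_a$ and the function $r$ are unknown. The case $P=Q$ is the ACNO-MDP.

As in the analysis of [1], a *policy* chooses actions from past actions and state observations. We write $V_M^\pi$ for its expected total reward, and call $\pi$ *$\epsilon$-optimal* if $V_M^\pi\ge\max_{\tilde\pi}V_M^{\tilde\pi}-\epsilon$. The *learner* also sees the rewards and may use them freely during training.

**Definition 1 (Domination).** For $\lambda\ge1$ and $\rho\in[0,1]$, the class $\mathcal M(\lambda,\rho)$ consists of the models with
$$P_a(s,U)\le\lambda Q_a(s,U)+\rho\qquad\text{for all }s,\ a\text{ and }U\subseteq\mathcal S.$$
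We put $\kappa(\rho)=\ln A/\ln(1/\rho)$, with $\kappa(0)=0$ and $\kappa(1)=\infty$.

**Definition 2 (Sample complexity and accuracy exponent).** The sample complexity of a class is the least $N$ such that some learner, using at most $N$ episodes, returns an $\epsilon$-optimal policy with probability at least $1-\delta$ on every model in the class.

Fix $A$ and $\delta=1/4$. The *accuracy exponent* is the infimum of those $b$ for which, for some constant $C$, the sample complexity is at most $C(SH)^C\epsilon^{-b}$ for all $S$, $H$ and $\epsilon\le1$.

**Example 1 (Observation erases the past).** The states are $(j,\pm)$ for $j\le H$, and $s_1=(1,+)$. Only $(H,+)$ is rewarded. At each level $j<H$, one secret blind action advances the level and keeps the sign. Every other action, including every observed action, advances the level and draws a fresh uniform sign. Level $H$ is absorbing.

This model lies in $\mathcal M(2,0)$. However, $Q$ contains no information about the secret actions, so *Observe-then-Plan* cannot learn them. No feedback before step $H$ distinguishes $(j,+)$ from $(j,-)$, so the revealing condition fails for every window that ends before step $H$.

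## 4 Probe-then-Plan and Its Sample Complexity

### 4.1 Algorithm

**Controllers.** A *controller* $\pi$ keeps a memory $i\in[H]\times\mathcal S$, initially $(1,s_1)$. At step $h$ it plays $u_h^\pi(i)$, whose base action is $a^\pi_h(i)$. When an observed action reveals $s_{h+1}$, the memory becomes $(h+1,s_{h+1})$.

Every model has an optimal policy that is a controller. This follows by backward induction: a revealed state makes the past irrelevant, and a policy learns nothing more until its next observation.

**Experiments.** Fix an integer $m\ge1$. The *lead-in* of $\pi$ to step $h$ follows $\pi$ for $h-1$ steps, but uses the observed version of its action at step $h-1$. Thus $s_h$ is known. Let $y_h^\pi$ be its law, with $y_1^\pi=\delta_{s_1}$.

A *script* for $(\pi,h)$ is a sequence $(a_h,\dots,a_H)$ such that, for some memory $i$, we have $a_j=a_j^\pi(i)$ for all $j\ge h+m$. Its first $m$ letters are arbitrary.

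An *experiment of $\pi$* runs the lead-in to some step $h$ and then plays a script up to some step $h'\ge h$. Step $h'$ may be observed or blind. At most one of the steps $h,\dots,h'-1$ is observed. The *outcome* consists of $s_h$, the states revealed afterward, and a random bit whose mean is the reward received at step $h'$.

Each controller has at most $X=2SH^4A^m$ experiments. Each experiment has at most $2S^3$ outcomes.

**Parameters.** Let
$$\gamma=\frac{\epsilon}{36\lambda^2S^2H^3},\qquad \xi=\frac{\gamma}{3\lambda H},\qquad m=\min\{j\ge1:\rho^j\le\gamma\},$$
$$L=\Big\lfloor SH(S+1)\log_2\frac{\sqrt{S+1}}{\gamma}\Big\rfloor,\qquad n=\Big\lceil\frac{8\,(2S^3+\ln(LX/\delta))}{\xi^2}\Big\rceil .$$

> **Algorithm 1** Probe-then-Plan
>
> **Input** $\lambda,\rho,\epsilon,\delta$. **Output** a controller $\hat\pi$.
>
> **Phase 1.** Set $\mathcal V\leftarrow\mathcal M(\lambda,\rho)$. For rounds $k=1,\dots,L$:
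> 1. Find a controller $\pi_k$ and models $M',M''\in\mathcal V$ with $|V^{\pi_k}_{M'}-V^{\pi_k}_{M''}|>\epsilon/2$. If there are none, go to Phase 2.
> 2. Run every experiment of $\pi_k$ for $n$ episodes.
> 3. Remove from $\mathcal V$ each model whose outcome law, in one of these experiments, is farther than $\xi/2$ in $\ell_1$ from the empirical law.
>
> **Phase 2.** Return an optimal controller for any $\hat M\in\mathcal V$, or an arbitrary controller if $\mathcal V$ is empty.

### 4.2 Guarantees

**Theorem 1.** *Let $\lambda\ge1$, $0\le\rho<1$, $0<\epsilon\le H$ and $0<\delta<1$. For every $M\in\mathcal M(\lambda,\rho)$, Probe-then-Plan returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses at most*
$$\tilde O\left(\frac{\lambda^6S^{10}H^{13}A}{\epsilon^2}\left(\frac{36\lambda^2S^2H^3}{\epsilon}\right)^{\kappa(\rho)}\right)$$
*episodes, where $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.*

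*Proof sketch.* Split each blind transition into a part bounded by $\lambda Q$ and a remainder of mass at most $\rho$. After a transition of the first kind, the system is somewhere an observation could have put it. Only a $\rho^m$ fraction of paths go $m$ blind steps without such a transition.

This gives a renewal equation for the $\alpha$-vectors, and the experiments control its residual. The residual is nearly linear in an $(S+1)$-dimensional feature, so few rounds can find anything new. A clipping argument then converts residuals into value errors without compounding $\lambda$ over the horizon.

**Theorem 2.** *Let $0<\rho\le1$, let $m\ge1$ be an integer, and let $S,H\ge2m+2$. Suppose*
$$0<\epsilon\le\frac1{128}\min\Big\{H,\ \frac{\rho^mH^2}{m+1}\Big\}.$$
*There is a family in $\mathcal M(1,\rho)$ whose sample complexity at $\delta=1/4$ is at least*
$$2^{-19}A^mH^2/\epsilon^2 .$$
*Its members share the same $Q$ and $r$, and observations are free. Each pair of rows $(P_a(s,\cdot),Q_a(s,\cdot))$ is either equal or of the form $((1-\rho)\delta_x+\rho\delta_z,\ \delta_x)$.*

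For fixed $\rho>0$, take $S=2m+2$, $A=H=\lceil(2m+2)\rho^{-m}\rceil$ and $\epsilon=H/128$. The lower bound becomes $H^{\Omega(\log H)}$. So no bound polynomial in $(S,A,H,1/\epsilon)$ holds for $\mathcal M(1,\rho)$.

**Corollary 1.** *Let $D_f$ be any $f$-divergence and let $0<\tau<\infty$. Define*
$$\rho_*=\max\{p\in[0,1]:D_f(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(0))\le\tau\}.$$
*The class of models with $D_f(P_a(s,\cdot)\|Q_a(s,\cdot))\le\tau$ for all $s,a$ has accuracy exponent exactly $2+\kappa(\rho_*)$.*

Here $\rho_*$ is the largest probability that a blind action can assign to outcomes which observation makes impossible. Table 2 lists some cases. Its first row lies in $\mathcal M(1/(1-\eta),0)$ and includes ordinary bandits. Its second row lies in $\mathcal M(1,\eta)$ and contains the family of Theorem 2. The remaining rows follow from Corollary 1.

**Table 2:** Exact accuracy exponents. Here $0<\eta<1$, and $W_a$ is an arbitrary unknown kernel.

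| Observer effect | Accuracy exponent |
|---|---|
| Side effects: $Q_a=(1-\eta)P_a+\eta W_a$ | $2$ |
| Non-adherence when unobserved: $P_a=(1-\eta)Q_a+\eta W_a$ | $2+\ln A/\ln(1/\eta)$ |
| Total variation at most $\eta$ | $2+\ln A/\ln(1/\eta)$ |
| $\mathrm{KL}(P\Vert Q)\le\tau$ | $2$ |
| $\mathrm{KL}(Q\Vert P)\le\tau$ | $2+\ln A/\ln\frac1{1-e^{-\tau}}$ |

## 5 Conclusion

Polynomial sample complexity in ACNO-MDPs does not require observation to leave the dynamics unchanged. It suffices that observation preserve a fixed fraction of every transition probability. When observation can eliminate outcomes, the eliminated mass determines the accuracy exponent.

Our bounds match in that exponent but not in their powers of $S$ and $H$. For $P=Q$, our powers are larger than those of [1]. We leave open efficient implementation, and competing with policies that use rewards to infer the state.

## References

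1. H. A. Nam, S. L. Fleming, E. Brunskill. Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. NeurIPS 2021.
2. C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. ICML 2020.
3. D. Gao, Z. Xu, A. Rawashdeh, P. Klasnja, S. A. Murphy. Active measuring in reinforcement learning with delayed negative effects. arXiv:2510.14315.
4. A. Ryabchenko, W. Mou. Reinforcement learning with action-triggered observations. arXiv:2510.02149.
5. A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS 2016.
6. Q. Liu, A. Chung, C. Szepesvári, C. Jin. When is partially observable reinforcement learning not scary? COLT 2022.
7. Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. STOC 2023.
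8. F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. ICML 2023.
9. J. N. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML 2023.
10. J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS 2003.
11. G. Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772.
12. A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, S. Varricchio. Learning functions represented as multiplicity automata. JACM 2000.
13. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS 2008.
14. T. S. Chow. Testing software design modeled by finite-state machines. IEEE Trans. Software Engineering 1978.
15. A. Huang, J. Chen, N. Jiang. Reinforcement learning in low-rank MDPs with density features. ICML 2023.

## Appendix A. Proofs

### Appendix A.1 Upper bound

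We first introduce tests and their residuals. We then prove Theorem 1 from five lemmas, which follow it. Unprimed quantities belong to the true model $M$. Primed quantities belong to a candidate $M'\in\mathcal M(\lambda,\rho)$.

**Definition 3 (Tests and $\alpha$-vectors).** A *readout* $\varphi$ is one of the following:

- a blind or observed action $u$, with vector $g_\varphi=r(\cdot,u)$;
- a pair $(a,x)$ with $x\in[0,1]^S$, with vector $g_\varphi=Q_ax$.

A *test* of length $\ell\ge0$ is $t=(a_1,\dots,a_\ell;\varphi)$, and its $\alpha$-vector is
$$\alpha^t=P_{a_1}\cdots P_{a_\ell}\,g_\varphi\in[0,1]^S .$$
We write $t_{>j}$ for $t$ with its first $j$ actions deleted, and $wt$ for $t$ with the word $w$ prepended.

Let $\mathcal T_h(\pi)$ be the set of tests for which $(a_1,\dots,a_\ell,a)$ is a prefix of a script for $(\pi,h)$, where $a$ is the base action of $\varphi$. Let
$$\mathcal U_h(\pi)=\{t_{>m}:t\in\mathcal T_h(\pi)\text{ has length at least }m\}.$$
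Since the first $m$ letters of a script are free, two properties hold:

- **(T1)** The tests in $\mathcal T_h(\pi)$ of length less than $m$ do not depend on $\pi$.
- **(T2)** If $t\in\mathcal U_h(\pi)$ and $w\in\mathcal A^m$, then $wt\in\mathcal T_h(\pi)$.

Next split the candidate's blind kernel entrywise:
$$C_a=\min(P'_a,\lambda Q'_a),\qquad D_a=P'_a-C_a .$$
By Definition 1, every row of $D_a$ sums to at most $\rho$. For a test $t$, put $K_j=D_{a_1}\cdots D_{a_{j-1}}C_{a_j}$. Expanding the product of the $P'_{a_j}$ according to its first factor $C$ gives
$$\alpha'^t=\sum_{j=1}^\ell K_j\alpha'^{t_{>j}}+D_{a_1}\cdots D_{a_\ell}g'_\varphi,\qquad \mathbf 1=\sum_{j=1}^\ell K_j\mathbf 1+D_{a_1}\cdots D_{a_\ell}\mathbf 1. \tag{1}$$

**Definition 4 (Residual).** The residual of $t$ is the error made when the true $\alpha$-vectors are inserted into the candidate's equation (1):
$$e^t=\alpha^t-\sum_{j=1}^\ell K_j\alpha^{t_{>j}}-D_{a_1}\cdots D_{a_\ell}g'_\varphi . \tag{2}$$

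By (1), $e^t\in[-1,1]^S$. Writing $\Delta^t=\alpha^t-\alpha'^t$, we also have
$$e^t=\Delta^t-\sum_{j=1}^\ell K_j\Delta^{t_{>j}}. \tag{3}$$

We call $M'$ *consistent on $\pi$* if, in every experiment of $\pi$, the outcome laws of $M$ and $M'$ are within $\xi$ in $\ell_1$.

**Definition 5 (Redundancy).** Define feature sets in $[0,1]^{S+1}$ by
$$\mathcal F_{h,s}(\pi)=\{y_h^\pi(s)\,(1,\mathbf 0)\}\ \cup\ \{y^\pi_h(s)\,(0,\alpha^t):t\in\mathcal U_h(\pi)\}.$$
In a sequence of controllers, the vectors *available* to $\pi_k$ at $(h,s)$ are the coordinate vectors multiplied by $\gamma$, together with the members of $\mathcal F_{h,s}(\pi_{k'})$ for $k'<k$.

We call $\pi_k$ *redundant* if, for every $(h,s)$, each member of $\mathcal F_{h,s}(\pi_k)$ is a linear combination of $S+1$ available vectors with coefficients in $[-2,2]$.

The features depend only on the true model. The algorithm never needs to know them.

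**Proof of Theorem 1.** Let $F$ be the event that some empirical law computed by the algorithm is farther than $\xi/2$ from the true law. Lemma 1 gives $\Pr(F)\le\delta$. Assume $F$ does not occur. Then $M$ is never removed from $\mathcal V$, and every model surviving $k-1$ rounds is consistent on $\pi_1,\dots,\pi_{k-1}$.

Suppose $(\pi_k,M',M'')$ satisfies the condition in step 1 after $k-1$ rounds. If $\pi_k$ were redundant, Lemmas 3 and 5 would put both $V_{M'}^{\pi_k}$ and $V_{M''}^{\pi_k}$ within
$$\lambda^2SH^3\cdot9S\gamma=\epsilon/4$$
of $V_M^{\pi_k}$. This contradicts the condition, so $\pi_k$ is not redundant.

By Lemma 4, no such triple can exist after $L$ rounds. Hence none exists when Phase 2 begins. Since $M,\hat M\in\mathcal V$, every controller satisfies $|V_{\hat M}^\pi-V_M^\pi|\le\epsilon/2$. Therefore $\hat\pi$ is $\epsilon$-optimal.

The algorithm uses at most $LXn$ episodes. Minimality of $m$ gives $A^m\le A\gamma^{-\kappa(\rho)}$, and substituting the parameters gives the stated bound. $\square$

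We begin with the failure event.

**Lemma 1.** $\Pr(F)\le\delta$.

*Proof.* Given the past, the $n$ outcomes of an experiment are independent and identically distributed. An $\ell_1$ error above $\xi/2$ means that some set of outcomes has its probability overestimated by more than $\xi/4$. By Hoeffding's inequality and a union bound over sets, this has probability at most
$$2^{2S^3}e^{-n\xi^2/8}\le\delta/(LX).$$
There are at most $LX$ experiments. $\square$

Next we show that the experiments control the residuals, although the kernels $C_a$ and $D_a$ cannot be seen.

**Lemma 2.** *If $M'$ is consistent on $\pi$, then $y_h^\pi(s)\,|e^t(s)|\le\gamma$ for all $h$, $s$ and $t\in\mathcal T_h(\pi)$.*

*Proof.* Write $y=y_h^\pi(s)$, and let $y'$ be its counterpart in $M'$. Consider the experiment that performs $t$ after the lead-in. Both $y$ and $y\alpha^t(s)$ are expectations of $[0,1]$-valued functions of its outcome. So $|y-y'|\le\xi$ and $|y\alpha^t(s)-y'\alpha'^t(s)|\le\xi$, which gives
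$$y\,|\Delta^t(s)|\le2\xi. \tag{2.1}$$

For $1\le j\le\ell$, consider the same experiment with $a_j$ observed. Let $G=P_{a_1}\cdots P_{a_{j-1}}Q_{a_j}$ and $\mu(\bar s)=y\,G(s,\bar s)$. Consistency gives
$$\sum_{\bar s}|\mu(\bar s)-\mu'(\bar s)|\le\xi,\qquad\sum_{\bar s}\big|\mu(\bar s)\alpha^{t_{>j}}(\bar s)-\mu'(\bar s)\alpha'^{t_{>j}}(\bar s)\big|\le\xi .$$
Hence $\sum_{\bar s}\mu'(\bar s)|\Delta^{t_{>j}}(\bar s)|\le2\xi$. Since $K_j\le\lambda G'$ entrywise and $G'$ is stochastic,
$$y\sum_{\bar s}K_j(s,\bar s)\,|\Delta^{t_{>j}}(\bar s)|\le\lambda\big(|y-y'|+2\xi\big)\le3\lambda\xi. \tag{2.2}$$
Insert (2.1) and (2.2) into (3). As $\ell\le H-1$, the total is at most $3\lambda H\xi=\gamma$. $\square$

We now transfer this bound to a controller that has not been tried. This is the only lemma that uses $\rho$.

**Lemma 3.** *If $\pi_k$ is redundant and $M'$ is consistent on $\pi_1,\dots,\pi_{k-1}$, then $y_h^{\pi_k}(s)\,|e^t(s)|\le9S\gamma$ for all $h$, $s$ and $t\in\mathcal T_h(\pi_k)$.*

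*Proof.* For $w\in\mathcal A^m$, define
$$E_w=P_{w_1}\cdots P_{w_m}-\sum_{j=1}^mD_{w_1}\cdots D_{w_{j-1}}C_{w_j}\,P_{w_{j+1}}\cdots P_{w_m}.$$
This is a difference of two substochastic matrices, so its entries lie in $[-1,1]$. For any test $\bar t$, equation (2) gives
$$e^{w\bar t}=E_w\alpha^{\bar t}-D_{w_1}\cdots D_{w_m}\big(\alpha^{\bar t}-e^{\bar t}\big).$$
By (1) and (2), the vector $\alpha^{\bar t}-e^{\bar t}$ lies in $[0,1]^S$. Thus
$$\|e^{w\bar t}-E_w\alpha^{\bar t}\|_\infty\le\rho^m\le\gamma. \tag{3.1}$$

Fix $h,s,t$, and define a linear functional on $\mathbb R\times\mathbb R^S$ by
$$\Lambda(x_0,x)=\begin{cases}x_0\,e^t(s)&\text{if }t\text{ has length less than }m,\\ (E_wx)(s)&\text{if }t=w\bar t\text{ with }w\in\mathcal A^m.\end{cases}$$
We check that $|\Lambda|\le2\gamma$ on every available vector.

- On the scaled coordinate vectors, this holds because the coefficients of $\Lambda$ lie in $[-1,1]$.
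- On earlier features in the first case, it follows from (T1) and Lemma 2.
- On earlier features in the second case, it follows from (T2), Lemma 2 and (3.1).

Redundancy gives $|\Lambda|\le4(S+1)\gamma$ on $\mathcal F_{h,s}(\pi_k)$. Evaluate $\Lambda$ at $y_h^{\pi_k}(s)(1,\mathbf 0)$ in the first case, and at $y_h^{\pi_k}(s)(0,\alpha^{\bar t})$ in the second. Using (3.1) once more,
$$y_h^{\pi_k}(s)\,|e^t(s)|\le(4S+5)\gamma\le9S\gamma. \qquad\square$$

The exchange argument of [13] bounds the number of rounds.

**Lemma 4.** *Any sequence of controllers has at most $L$ members that are not redundant.*

*Proof.* For each $(h,s)$, keep a basis of $\mathbb R^{S+1}$ made of available vectors, starting with the scaled coordinate vectors. Suppose $\pi_k$ is not redundant. Then for some $(h,s)$, a member of $\mathcal F_{h,s}(\pi_k)$ has a coefficient of absolute value above $2$ in that basis. Exchange it for the corresponding basis vector. By Cramer's rule, the absolute determinant more than doubles.

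Each absolute determinant starts at $\gamma^{S+1}$. By Hadamard's inequality it never exceeds $(S+1)^{(S+1)/2}$. Summing the possible numbers of exchanges over the $SH$ bases gives the claim. $\square$

It remains to convert residuals into a value error. A direct expansion weights the residuals by the candidate's occupancies, whereas our bounds use the true probabilities $y_h^\pi$. We therefore clip the candidate's occupancies at $\lambda y_h^\pi$ and show that little mass is lost.

**Lemma 5.** *Suppose $y_h^\pi(s)\,|e^t(s)|\le\beta$ for all $h$, $s$ and $t\in\mathcal T_h(\pi)$. Then $|V_M^\pi-V_{M'}^\pi|\le\lambda^2SH^3\beta$.*

*Proof.* **The chain.** Under $\pi$, the triples $z=(h,i,s)$ of step, memory and state form a layered Markov chain. It starts at $z_1=(1,(1,s_1),s_1)$. Let $\mathbf T$ and $\mathbf T'$ be its transition matrices in $M$ and $M'$, with zero rows in layer $H$.

Write $\mathbf T'=\mathbf C+\mathbf D$ as follows. In rows where $\pi$ plays blind $a$, use the split $C_a+D_a$. In rows where it observes, put the whole row in $\mathbf C$. In either case, if the base action is $a$, then $\mathbf C$ sends mass at most $\lambda Q'_a(s,\bar s)$ to nodes with state $\bar s$.

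All these matrices are nilpotent. The matrix $\mathbf K=(I-\mathbf D)^{-1}\mathbf C$ is nonnegative and moves mass strictly forward in time.

**Queries.** A *query* consists of a step $h^*$ and, for each memory $i$, a readout $\varphi_i$ with base action $a^\pi_{h^*}(i)$. Let $g(h^*,i,s)=g_{\varphi_i}(s)$, and let $g$ vanish in other layers. Define $g'$ likewise. The vectors
$$v=(I-\mathbf T)^{-1}g,\qquad v'=(I-\mathbf T')^{-1}g'$$
have entries in $[0,1]$. From $v'=g'+\mathbf Cv'+\mathbf Dv'$ we obtain
$$e:=(I-\mathbf K)(v-v')=v-\mathbf Kv-(I-\mathbf D)^{-1}g'. \tag{5.1}$$

We claim that
$$y_h^\pi(s)\,|e(h,i,s)|\le\beta\qquad\text{for every node }(h,i,s). \tag{5.2}$$
For $h>h^*$ we have $e(h,i,s)=0$. For $h\le h^*$, write $a_j=a_j^\pi(i)$ and consider two cases.

- *The action $u_j^\pi(i)$ is blind for all $h\le j<h^*$.* Take $t=(a_h,\dots,a_{h^*-1};\varphi_i)$. At $(h,i,s)$, the three terms of (5.1) equal the three terms of (2).
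- *The first observed action occurs at step $h'$, with $h\le h'<h^*$.* Let $x(\bar s)=v(h'+1,(h'+1,\bar s),\bar s)$, and take $t=(a_h,\dots,a_{h'-1};(a_{h'},x))$. Then $v(h,i,s)=\alpha^t(s)$. The last term of (5.1) vanishes, since $\mathbf D$-paths stop at step $h'$. The term $\mathbf Kv$ supplies both subtracted terms of (2).

In both cases $t\in\mathcal T_h(\pi)$ and $e(h,i,s)=e^t(s)$. This proves (5.2).

**Clipping.** Define nonnegative row vectors $\mathbf n$ and $\mathbf p$, one layer at a time. The arriving mass is
$$\mathbf n=\delta_{z_1}+\mathbf p\mathbf K .$$
Let $\mathbf n(h,s)=\sum_i\mathbf n(h,i,s)$. Obtain $\mathbf p(h,\cdot,s)$ by scaling $\mathbf n(h,\cdot,s)$ to total mass $\min\{\mathbf n(h,s),\lambda y_h^\pi(s)\}$. The removed mass is $\mathbf d=\mathbf n-\mathbf p\ge0$, and none is removed in layer 1.

By construction and (5.2), every query satisfies
$$\mathbf p(I-\mathbf K)=\delta_{z_1}-\mathbf d,\qquad|\mathbf pe|\le B:=\lambda SH\beta. \tag{5.3}$$

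**Little mass is removed.** Fix $h^*<H$. Let $U$ be the set of states at which mass is removed in layer $h^*+1$. Use the query $\varphi_i=(a_{h^*}^\pi(i),\mathbf 1_U)$, for which $v(z_1)=y^\pi_{h^*+1}(U)$. By (5.1), (5.3) and $\mathbf dv\ge0$,
$$\mathbf p(I-\mathbf D)^{-1}g'=v(z_1)-\mathbf dv-\mathbf pe\le y_{h^*+1}^\pi(U)+B. \tag{5.4}$$
Mass removed earlier enters (5.4) with a negative sign, which is why the errors do not compound.

Let $\chi$ be the indicator of the nodes in layer $h^*+1$ with state in $U$. Then $\mathbf C\chi\le\lambda g'$, so
$$\mathbf n\chi=\mathbf p(I-\mathbf D)^{-1}\mathbf C\chi\le\lambda y^\pi_{h^*+1}(U)+\lambda B .$$
The mass removed in this layer is $\mathbf n\chi-\lambda y^\pi_{h^*+1}(U)$, which is at most $\lambda B$. Hence $\|\mathbf d\|_1\le(H-1)\lambda B$.

**Rewards.** For any $h^*$, use the query $\varphi_i=u_{h^*}^\pi(i)$. Then $v(z_1)$ and $v'(z_1)$ are the expected rewards at step $h^*$ in the two models. By (5.1) and (5.3),
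$$|v(z_1)-v'(z_1)|=|\mathbf pe+\mathbf d(v-v')|\le B+(H-1)\lambda B\le\lambda^2SH^2\beta .$$
Summing over $h^*$ proves the lemma. $\square$

### Appendix A.2 Lower bound

The hard models contain a track of states that can be followed only while nobody is looking.

**Proof of Theorem 2.** Set
$$R=\Big\lfloor\frac H{2m+2}\Big\rfloor,\qquad q=\frac1{8R},\qquad\nu=\frac{16\epsilon}{HR}.$$
Then $R(m+1)>H/4$. The assumptions on $\epsilon$ give $\nu\le q$ and $\nu\rho^{-m}\le1/2$.

**The models.** The states are $x_0,\dots,x_m$, $z_1,\dots,z_m$ and an absorbing state $\star$. Any further states are absorbing and unreachable. Put $z_0=x_0=s_1$. The reward is $1$ at $\star$ and $0$ elsewhere. For $\omega\in\mathcal A^m$, the model $M_\omega$ has these transitions:

- From $z_j$ with $0\le j<m$, blind $\omega_{j+1}$ leads to $z_{j+1}$ with probability $\rho$, and to $x_{j+1}$ otherwise.
- In every other case with $j<m$, the states $x_j$ and $z_j$ lead to $x_{j+1}$.
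- Under any action, $x_m$ leads to $\star$ with probability $q$, and $z_m$ leads to $\star$ with probability $q+\nu\rho^{-m}$. Otherwise they return to $x_0$.

These models have the form stated in the theorem. Let $M_0$ be the model with the same $Q$ and $r$, and with $P=Q$.

Until absorption, an episode consists of cycles of $m+1$ steps. A cycle *tries* $\omega$ if its first $m$ actions are blind and spell $\omega$. Under $M_\omega$, a completed cycle reaches $\star$ with probability $q+\nu$ if it tries $\omega$, and with probability $q$ otherwise. Under $M_0$ the probability is always $q$. All feedback is determined by the agent's actions and these success indicators.

**A good policy identifies $\omega$.** Before absorption, observations are deterministic functions of the actions. So a deterministic policy fixes in advance what each cycle will try. Suppose it fails to try $\omega$ in $j$ of the first $R$ cycles, and compare it with the policy that always tries $\omega$.

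At each step $h$ with $R(m+1)<h\le2R(m+1)$, the probability of not being at $\star$ is a product of between $R$ and $2R$ factors. Each factor is $1-q$ or $1-q-\nu$. Each of the $j$ misses raises this product by at least
$$\nu(1-2q)^{2R}\ge\nu/2 .$$
At no other step does the policy do better than the comparison policy. Its loss is therefore at least $jR(m+1)\nu/2$, which exceeds $2\epsilon j/R$ when $j>0$.

A randomized policy is a mixture of deterministic ones. So every $\epsilon$-optimal policy plans to try $\omega$ in more than half of the first $R$ cycles, on average. Let $\mathcal E_\omega$ be the event that the learner's output has this property. These events are disjoint, and a successful learner has $\mathbb P_\omega(\mathcal E_\omega)\ge3/4$.

**Identification is expensive.** Give the learner every success indicator for free. Suppose it uses at most $N$ episodes, and let $N_\omega$ count the completed cycles that try $\omega$. Under $M_0$ an episode completes at most $1/q$ cycles in expectation, so $\sum_\omega\mathbb E_0N_\omega\le N/q$. Also,
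$$\mathrm{kl}(q,q+\nu)\le\frac{\nu^2}{(q+\nu)(1-q-\nu)}\le\frac{2\nu^2}q .$$
The chain rule for relative entropy gives
$$\sum_\omega\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)=\sum_\omega\mathbb E_0[N_\omega]\,\mathrm{kl}(q,q+\nu)\le\frac{2N\nu^2}{q^2}=\frac{2^{15}N\epsilon^2}{H^2}.$$

By disjointness, $\mathbb P_0(\mathcal E_\omega)\le1/2$ for all but at most one $\omega$. For each such $\omega$, Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\ge1/8$. The sum is therefore at least $(A^m-1)/8\ge A^m/16$. Hence $N\ge2^{-19}A^mH^2/\epsilon^2$. $\square$

### Appendix A.3 Accuracy exponents

We use two standard properties of $f$-divergences, with the usual conventions at zero. They satisfy the data-processing inequality, and they are jointly lower semicontinuous on a finite alphabet. The second property shows that the maximum defining $\rho_*$ exists.

**Proof of Corollary 1.** *Upper bound.* Assume $\rho_*<1$, and fix $\rho\in(\rho_*,1)$. We claim that the class lies in $\mathcal M(\lambda,\rho)$ for some $\lambda$ depending only on $f$, $\tau$ and $\rho$.

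Suppose not. Then for every integer $\lambda$, some pair of rows and some set $U$ violate Definition 1. Apply data processing to the indicator of $U$. This gives numbers $p_\lambda>\rho$ and $q_\lambda<1/\lambda$ with
$$D_f(\mathrm{Ber}(p_\lambda)\|\mathrm{Ber}(q_\lambda))\le\tau .$$
Along a subsequence, $p_\lambda\to p\ge\rho$. Lower semicontinuity gives $D_f(\mathrm{Ber}(p)\|\mathrm{Ber}(0))\le\tau$, contradicting $\rho>\rho_*$.

Theorem 1 now bounds the exponent by $2+\kappa(\rho)$. Let $\rho\downarrow\rho_*$, and use the continuity of $\kappa$ on $[0,1)$.

*Lower bound.* The class contains Bernoulli bandits, obtained by taking $S=H=1$. These require $\Omega(\epsilon^{-2})$ episodes, which settles the case $\rho_*=0$.

If $\rho_*>0$, the class contains the family of Theorem 2 with $\rho=\rho_*$. Take $S=H=2m+2$ and $\epsilon=\rho_*^m/128$. The sample complexity is then at least $2^{-5}A^m\rho_*^{-2m}$. A bound $C(SH)^C\epsilon^{-b}$ is at most $\rho_*^{-bm}$ times a polynomial in $m$. Letting $m\to\infty$ forces $b\ge2+\kappa(\rho_*)$. When $\rho_*=1$, it rules out every finite $b$. $\square$

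The same choice of parameters, together with Theorem 1, shows that $\mathcal M(\lambda,\rho)$ has accuracy exponent exactly $2+\kappa(\rho)$ for every fixed $\lambda\ge1$.
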